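# Spacings of a Gaussian sample along the worst direction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Project $n$ standard Gaussian points in $\mathbb R^s$ onto a line, and measure the gaps between neighbors on the probability scale. For a fixed line these are uniform spacings. This paper determines what they can be when the line is chosen after seeing the data. For $2\le s=o(n)$ we show that: 1) the widest gap over all directions has Gaussian measure $(1+o(1))\frac sn\log\frac ns$; 2) the largest Greenwood statistic follows an explicit asymptotic formula, and tends to $2+c^2/4$ when $s\log n/\sqrt n\to c$; 3) when $s\log n/n\to\alpha$, the attainable spacing distributions are exactly the laws with mean at most $1$ and differential entropy at least $1-\alpha$. As an application we relax a sparsity condition in the prediction theory of isotonic regression after LASSO.

**Keywords and phrases:** Spacings, Greenwood statistic, projection pursuit, second moment method, monotone single index models.

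## 1. Introduction

Many semiparametric procedures estimate a direction, sort the same observations along it, and then apply a one dimensional method. Neykov [17] studies such a procedure for monotone single index models: LASSO finds the direction and isotonic regression fits the link. To pass from in-sample error to prediction error, he needs the gaps between the sorted observations to be reasonably even. Since the direction depends on the data, he controls them in all directions at once.

This paper is about those gaps. Let $\mathbb X$ be an $n\times s$ matrix with i.i.d. rows $X_i\sim\mathcal N(0,\mathbf I_s)$, and let $u$ range over the unit sphere of $\mathbb R^s$. A general nonsingular covariance reduces to this case by whitening. Put $N=n+1$. For $g\in\mathbb R^n$ define the normalized spacings

$$D_j(g)=N\{\Phi(g_{(j)})-\Phi(g_{(j-1)})\},\qquad j\in[N],$$

where $g_{(1)}\le\dots\le g_{(n)}$ are the order statistics, $g_{(0)}=-\infty$ and $g_{(N)}=\infty$. We consider three summaries:

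$$M(g)=\max_jD_j(g),\qquad T(g)=\sum_jD_j(g)^2-2N,\qquad \mu_g=\frac1N\sum_j\delta_{D_j(g)}.$$

The quantity $2+T/N$ is Greenwood's statistic [6]. If $g=\mathbb Xu$ for a fixed $u$, then $M\approx\log n$, $T$ is approximately $\mathcal N(0,4n)$, and $\mu_g$ approaches the standard exponential law [18].

The proof of Proposition 4.2 of [17] shows that Greenwood's statistic is bounded uniformly in $u$ when $s\log n\ll\sqrt n$. There $s$ is the sparsity, and Remark 4.3 of [17] identifies this step as the obstacle to allowing larger $s$. This suggests a basic question. *Which spacing patterns does a Gaussian sample display, if one may choose the direction?*

### 1.1. Contributions

We answer the question for all three summaries, with exact constants. For $2\le s=o(n)$ we prove

$$\sup_uM(\mathbb Xu)=(1+o_P(1))\,s\log\frac ns,\qquad \sup_uT(\mathbb Xu)=(1+o_P(1))\,(r_1\vee r_2),$$

where

$$r_1=\sqrt{8n(s-1)\log n},\qquad r_2=s^2\log^2\frac ns+\sqrt{8ns\log s}.\tag{1.1}$$

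In particular, Greenwood's statistic is bounded uniformly in $u$ if and only if $s\log n=O(\sqrt n)$.

Next, if $s\log n/n\to\alpha$, the random set of all measures $\mu_{\mathbb Xu}$ converges to

$$\mathcal E_\alpha=\Big\{\mu:\ \int t\,d\mu(t)\le1,\ \ h(\mu)\ge1-\alpha\Big\},\tag{1.2}$$

where $\mu$ is a probability measure on $[0,\infty)$ and $h$ is differential entropy. For large $\alpha$, some projection therefore has almost all of its spacings nearly equal, although the empirical distribution of every projection is still asymptotically Gaussian.

Finally, we show that the growth of Greenwood's statistic is caused by a few gaps. Treating them separately relaxes the condition of [17] from $s\log n\ll\sqrt n$ to $s\log^2n=O(n)$ for bounded links.

### 1.2. Related work

The null theory of projection pursuit mostly concerns the empirical distribution of the projected points. All projections are nearly Gaussian when $s=o(n)$ [4, 2], and [1] gives refined uniform bounds. When $s\asymp n$, Montanari and Zhou [15] give outer bounds on the attainable distributions in terms of relative entropy and transport, and inner bounds by the second moment method. Algorithmic attainability is studied in [8]. The paper [15] is the closest to ours in spirit. These results do not resolve the scale $1/n$, where we find that the transition occurs earlier and the limit set has a closed form.

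The bound $\sup_uM\lesssim s\log(n/s)$ follows from the $\epsilon$-net theorem [7]. For $s\to\infty$, our sharp upper bound uses the large ghost sample of [11]; the new part is the matching lower bound. Finding a wide empty slab is the furthest hyperplane problem [9]. For $s\asymp n$ it has been studied by the replica method [13], and empty half-spaces have been analyzed rigorously in [14].

To the best of our knowledge, the bound in [17] is the only earlier result on the maximized Greenwood statistic in growing dimension, and the set of attainable spacing distributions has not been considered before. For one fixed direction, the large deviations of $\mu_g$ follow from Kim and Ramanan [10], and we use their theorem.

### 1.3. Notation

Limits are taken as $n\to\infty$, and $s=s_n$ always satisfies $2\le s=o(n)$. We set

$$L=s\log(n/s),\qquad H=(s-1)\log n.$$

"With high probability" (w.h.p.) means with probability tending to one. The vector $G$ has the standard Gaussian law $\gamma_n$ on $\mathbb R^n$. We write $D_{[1]}\ge D_{[2]}\ge\dots$ for the spacings in decreasing order, and $S_k=D_{[1]}+\dots+D_{[k]}$. The distance $d(\mu,\nu)$ is the supremum of $|\int f\,d(\mu-\nu)|$ over $1$-Lipschitz $f$ with $|f|\le1$. We set $h(\mu)=-\infty$ if $\mu$ has no density. Constants $C$ may change from line to line.

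### 1.4. Organization

Section 2 states our main tool for producing exceptional directions. Section 3 treats the widest gap and Greenwood's statistic, Section 4 the spacing distribution, and Section 5 prediction. The longer proofs are in the appendices.

## 2. Background and methodology

We begin with informal motivation, which the proofs do not use. A feature of the projection that lives at resolution $\theta$ is destroyed by rotating $u$ through an angle much larger than $\theta$. The sphere therefore offers about $\theta^{-(s-1)}$ independent attempts at it. On the logarithmic scale, this gives a budget of $H$ for features at resolution $1/n$, and a budget of about $L$ for a gap whose width is near $s/n$.

A spacing of size $x$ costs $x$, while raising $T$ by $t$ through many small changes costs $t^2/(8n)$. Spending everything on small changes gives $r_1$. Buying the widest possible gap, and spending the remaining $s\log s$ on small changes, gives $r_2$. This resembles a generalized random energy model with two levels [3].

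To make this rigorous we separate the coarse and fine structure of a sample. Let $K=\lceil\log^2n\rceil$. Choose $K_0\in\{0,sK\}$, where $K_0=sK$ is allowed only if $s\le n^{3/5}$. Split $[N]$ into the following consecutive pieces:

- a left end piece with $\lceil n/\log n\rceil$ indices;
- a *long block*, numbered $0$, with $K_0$ indices;
- *short blocks*, numbered $1,\dots,m$, with $K$ indices each;
- a right end piece with at least $n/\log n$ indices.

Take $m$ as large as possible, so that $mK/n\to1$.

Call the coordinate of $g$ with rank $j$ *free* if $j$ and $j+1$ lie in the same block. The *skeleton* of $g$ records the value of each coordinate that is not free, and only the block of each free coordinate. It determines the total length $\Lambda_b=\sum_{j\in b}D_j$ of each block $b$. Let $\mathcal F$ be the $\sigma$-field generated by the skeleton of $G$.

Given $\mathcal F$, the free coordinates of $G$ are independent. After applying $\Phi$, those in block $b$ are uniform on an interval of length $\Lambda_b/N$. Hence the vectors $\omega_b=(D_j/\Lambda_b)_{j\in b}$ are uniform on simplices, mutually independent, and independent of $\mathcal F$.

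Call a skeleton *regular* if the sum of the $D_j$ over each piece is within a factor $1\pm(\log n)^{-1/4}$ of the number of indices in that piece. By (A.1) and Bernstein's inequality, the skeleton of $G$ is regular with probability at least $1-Cn\exp(-\log^{3/2}n/C)$, which tends to one.

**Proposition 2.1.** *Fix $\epsilon\in(0,1)$. Let $x=x_n\ge0$ and $z=z_n\ge0$ satisfy*

$$x\le(1-\epsilon)(s-1)\log(n/s),\qquad x+z\le(1-\epsilon)H.$$

*Let $A$ be the set of $g$ whose long block begins with a spacing of size at least $x$; if $K_0=0$, take $x=0$ and $A=\mathbb R^n$. Let $B\subset\mathbb R^n$ be a Borel set determined by the skeleton and $\omega_1,\dots,\omega_m$. Suppose that*

$$\mathbb P(G\in B\mid\mathcal F)\ge e^{-z}\quad\text{w.h.p.}$$

*Then w.h.p. there is a unit vector $u$ with $\mathbb Xu\in A\cap B$.*

The proof is in Appendix B. The idea is that such a pattern can be planted by moving the points very little. A small rotation then erases it, and this controls the second moment.

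## 3. The widest gap and Greenwood's statistic

**Theorem 3.1.** *For $2\le s=o(n)$,*

$$\sup_uM(\mathbb Xu)=(1+o_P(1))\,s\log(n/s).$$

*The same holds if the two outer spacings are excluded.*

Equivalently, the largest Gaussian measure of a slab containing no observation is $(1+o_P(1))L/n$.

**Theorem 3.2.** *For $2\le s=o(n)$, with $r_1,r_2$ as in (1.1),*

$$\sup_uT(\mathbb Xu)=(1+o_P(1))\,(r_1\vee r_2).$$

Dividing by $N$ gives the following consequence.

**Corollary 3.3.** *If $s\log n/\sqrt n\to c\in[0,\infty]$, then in probability*

$$\sup_u\frac1N\sum_jD_j(\mathbb Xu)^2\to2+\frac{c^2}4.$$

By Theorem 3.1, the divergence for $c=\infty$ persists when the outer spacings are dropped. The uniform bound in [17] thus extends to $s\log n=O(\sqrt n)$ and no further.

**Remark 3.4.** If $s\log n/n^{1/3}\to c\in(0,\infty)$, then

$$r_1/n^{2/3}\to\sqrt{8c},\qquad r_2/n^{2/3}\to4c^2/9+\sqrt{8c/3}.$$

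The two rates cross at $c^{3/2}=\frac94\sqrt8\,(1-3^{-1/2})$, that is, at $c\approx1.93$. The competition between one large summand and a Gaussian deviation is classical for a single sum [16]. Here the geometry of the sphere also caps the large spacing at $L$. This is why both terms of $r_2$ contribute near the crossing.

The upper bounds use the following estimate, which we also need in Section 5.

**Lemma 3.5.** *For each $\epsilon>0$ there is a constant $C_\epsilon$ such that w.h.p., for all $u$ and all $k\in[N]$,*

$$S_k(\mathbb Xu)\le(1+\epsilon)\Big\{s\log\frac{C_\epsilon kn}s+2k\log\frac{C_\epsilon n}k\Big\}.\tag{3.1}$$

*Consequently w.h.p., for all $u$ and $k$,*

$$\sum_{j>k}D_{[j]}(\mathbb Xu)^2\le C\Big\{\frac{s^2}k\log^2\frac{ekn}s+n\Big\}.\tag{3.2}$$

The results of this section are proved in Appendix C.

## 4. Attainable spacing distributions

**Theorem 4.1.** *Suppose $s\log n/n\to\alpha\in[0,\infty)$. Then the Hausdorff distance, under $d$, between $\{\mu_{\mathbb Xu}:\|u\|_2=1\}$ and the set $\mathcal E_\alpha$ in (1.2) tends to zero in probability.*

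The set $\mathcal E_0$ contains only the standard exponential law. Since the set of projections grows with $s$, all projections have asymptotically exponential spacings if and only if $s=o(n/\log n)$.

*Proof of Theorem 4.1.* We have $\mathcal E_\alpha=\{I\le\alpha\}$, where $I$ is the rate function in Lemma A.1. Fix $\eta>0$.

We first show that every $\mu_{\mathbb Xu}$ is near $\mathcal E_\alpha$. Since $I$ has compact level sets, its infimum over the closed set $\{\mu:d(\mu,\mathcal E_\alpha)\ge\eta\}$ is strictly larger than $\alpha$. The $\delta$-net $\mathcal U$ in (A.4) has at most $e^{(\alpha+o(1))n}$ points. By Lemma A.1 and a union bound, w.h.p. $d(\mu_{\mathbb Xv},\mathcal E_\alpha)<\eta$ for all $v\in\mathcal U$.

By (A.3), $d(\mu_g,\mu_{g'})\le\sqrt N\|g-g'\|_2$. The operator norm of $\mathbb X$ is at most $3\sqrt n$ w.h.p. Hence every $\mu_{\mathbb Xu}$ is within $3N\delta=o(1)$ of some $\mu_{\mathbb Xv}$ with $v\in\mathcal U$. This proves one inclusion, and the whole theorem if $\alpha=0$.

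Now let $\alpha>0$. The function $I$ is convex and vanishes at the exponential law, so $\{I<\alpha\}$ is dense in the compact set $\mathcal E_\alpha$. It therefore suffices to approximate one fixed $\mu$ with $I(\mu)<\alpha$.

Take $K_0=0$. Let $B$ be the set on which the skeleton is regular and, for every short block $b$, the empirical law of the entries of $K\omega_b$ is at distance less than $\eta$ from $\mu$. Apply Lemma A.1 to each block. For a regular skeleton this gives

$$\mathbb P(G\in B\mid\mathcal F)\ge\exp\{-mK(I(\mu)+o(1))\}\ge e^{-(1-\epsilon)H}$$

for some fixed $\epsilon>0$, because $H/n\to\alpha$. By Proposition 2.1, w.h.p. some $\mathbb Xu$ lies in $B$.

On $B$ we have $\Lambda_b/K\to1$ uniformly over short blocks, and these blocks contain a fraction $1-o(1)$ of all spacings. Convexity of $d(\cdot,\mu)$ gives $d(\mu_{\mathbb Xu},\mu)\le\eta+o(1)$. □

**Remark 4.2.** For $\eta\in(0,1)$, the largest entropy of a law on $[1-\eta,1+\eta]$ is $\log(2\eta)$, attained by the uniform law. Hence some direction puts all but $o_P(n)$ of its spacings in this interval if and only if $\alpha\ge\log(e/(2\eta))$.

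## 5. Prediction

Corollary 3.3 shows that the prediction bound of [17] cannot be extended by improving the uniform bound on Greenwood's statistic. It can be extended by removing the $s$ largest spacings first.

**Corollary 5.1.** *Suppose $s\log^2n=O(n)$. W.h.p. the following holds for every $u$. Let $x_1\le\dots\le x_n$ be the sorted entries of $\mathbb Xu$, let $f$ be any nondecreasing function, and let $\widehat f$ be any function that is constant on each $[x_i,x_{i+1})$. Put $e_i=|\widehat f(x_i)-f(x_i)|$. Then*

$$\int_{x_1}^{x_n}|\widehat f-f|\,d\Phi\le C\Big(\frac1n\sum_ie_i^2\Big)^{1/2}+C\,\frac{s\log n}n\Big\{\max_ie_i+f(x_n)-f(x_1)\Big\}.$$

*Proof.* The integral is at most $N^{-1}\sum_{i<n}D_{i+1}\{e_i+f(x_{i+1})-f(x_i)\}$. By (3.1), $M\le S_s\le Cs\log n$. This handles the increments of $f$, and the terms $D_{i+1}e_i$ belonging to the $s$ largest spacings. By (3.2) with $k=s$, the squares of the other spacings sum to at most $Cn$. Apply the Cauchy–Schwarz inequality to the remaining terms. □

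In the proof of Theorem 4.1 of [17], the condition $s\log n\ll\sqrt n$ is used only to bound this integral. For a bounded link and Gaussian noise of fixed variance, the isotonic fit lies between the extreme responses, so the expression in braces is $O(\sqrt{\log n})$ w.h.p. The last term is then

$$O\Big(\sqrt{s\log n/n}\Big)=O\Big(n^{-1/3}+\sqrt{s\log p/n}\Big),$$

where $p\ge s$ is the ambient dimension. To see the equality, treat $s\le n^{1/4}$ and $s>n^{1/4}$ separately. Terms of this order are already present in that theorem. For bounded links, the condition can therefore be replaced by $s\log^2n=O(n)$.

## 6. Discussion

The spacings of data dependent projections change at three dimensions. Near $n^{1/3}/\log n$, a single gap starts to matter for the largest Greenwood statistic. Near $n^{1/2}/\log n$, that statistic leaves its classical limit. Near $n/\log n$, the spacing distribution itself can change. All three occur before the empirical distribution of any projection becomes non-Gaussian.

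Our lower bounds concern the supremum over directions. They do not say that the LASSO direction has unusual spacings, and they give no algorithm for finding a direction that does. We leave open which part of $\mathcal E_\alpha$ can be reached in polynomial time, and what happens for non-Gaussian designs.

## Appendix A: Auxiliary results

If $E_1,\dots,E_N$ are i.i.d. standard exponential variables with average $\bar E$, then [18]

$$D(G)\overset{d}{=}(E_j/\bar E)_{j\in[N]},\quad\text{and the right side is independent of }\bar E.\tag{A.1}$$

If $\omega$ is uniform on the simplex with $K$ coordinates, then $\mathbb E\prod_j\omega_j^{k_j}=(K-1)!\prod_jk_j!/(K-1+\sum_jk_j)!$. Consequently, for $D=D(G)$ and $i\ne j$,

$$\begin{gathered}\operatorname{Var}\|\omega\|_2^2=\frac{4(K-1)}{(K+1)^2(K+2)(K+3)},\\ \mathbb ED_j^2=\frac{2N}{N+1},\qquad\mathbb ED_j^4\le24,\qquad\operatorname{Cov}(D_i^2,D_j^2)\le0.\end{gathered}\tag{A.2}$$

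Sorting is a contraction and $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz. As in Lemma C.1 of [17], this gives

$$\|D(g)-D(g')\|_q\le N\|g-g'\|_q,\qquad q\in\{2,\infty\}.\tag{A.3}$$

Put $\delta=1/(n\log n)$. By Proposition 2.1 of [19], the unit sphere has a $\delta$-net $\mathcal U$ with

$$|\mathcal U|\le2s(1+2/\delta)^{s-1}=e^{(1+o(1))H}.\tag{A.4}$$

**Lemma A.1** ([10], Proposition 3.10)**.** *Let $\omega$ be uniform on the simplex with $K$ coordinates. As $K\to\infty$, the empirical law of the entries of $K\omega$ satisfies a large deviation principle in the weak topology, with speed $K$. The rate function is $I(\mu)=1-h(\mu)$ if $\mu$ has mean at most $1$, and $I(\mu)=\infty$ otherwise. It is convex and has compact level sets.*

This is the case of the $\ell_1$ sphere in [10], after applying the contraction principle to $t\mapsto|t|$.

**Lemma A.2** (Talagrand's transport inequality [21])**.** *Let $Z$ be a standard Gaussian vector, and condition its law on a set of probability at least $e^{-z}$. There is a coupling of $Z$ with a vector $Z'$ having the conditioned law such that $\mathbb E\|Z-Z'\|_2^2\le2z$.*

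**Lemma A.3** (Kolmogorov; [12], Lemma 8.1)**.** *Consider a triangular array of independent centered variables $\zeta_b$ with $|\zeta_b|\le\beta$ and total variance $v$. If $t/\sqrt v\to\infty$ and $t\beta/v\to0$, then*

$$\mathbb P\Big(\sum_b\zeta_b>t\Big)\ge\exp\{-(1+o(1))t^2/(2v)\}.$$

## Appendix B: Proof of Proposition 2.1

Let $q$ be a bounded probability density with respect to $\gamma_n$, and let $G'$ be an independent copy of $G$. Define

$$F_q(\rho)=\mathbb E\,q(G)\,q\big(\rho G+\sqrt{1-\rho^2}\,G'\big),\qquad\rho_y=\sqrt{1-e^{-2y/(s-1)}}\quad(y\ge0).$$

Note that $F_q\le\|q\|_\infty$.

**Lemma B.1.** *Let $q=q_n$. Suppose that $\limsup_n\log F_q(\rho_y)\le0$ for each fixed $y$. Suppose also that, for some $c>0$ and all large $n$,*

$$\log F_q(\rho_y)\le1+(1-c)y\quad\text{for all }y\ge0.$$

*Then w.h.p. $q(\mathbb Xu)>0$ for some $u$.*

*Proof.* Let $Z$ be the average of $q(\mathbb Xu)$ over the sphere. Then $\mathbb EZ=1$ and $\mathbb EZ^2=\mathbb EF_q(u^\top v)$, where $u,v$ are independent uniform unit vectors.

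The Hermite expansion of $q$ shows that $F_q$ is a power series with nonnegative coefficients. So $F_q(\rho)\le F_q(|\rho|)$, and $F_q$ is nondecreasing on $[0,1]$.

The variable $1-(u^\top v)^2$ has law $\mathrm{Beta}(\frac{s-1}2,\frac12)$, which is stochastically larger than $\mathrm{Beta}(\frac{s-1}2,1)$. Hence $\mathbb P(|u^\top v|\ge\rho_y)\le e^{-y}$, and

$$\mathbb EZ^2\le\int_0^\infty F_q(\rho_y)e^{-y}\,dy\le1+o(1)$$

by the reverse Fatou lemma. Finally $\mathbb P(Z>0)\ge1/\mathbb EZ^2$. □

The next lemma uses the shift argument that underlies dimension free Harnack inequalities [23] and shifted Rényi divergences [5].

**Lemma B.2.** *Let $V,W$ be random vectors with $\|V-W\|_2\le R$ almost surely. With respect to $\gamma_n$, suppose that $V$ has a bounded density $q$ and $W$ has a density bounded by $b$. Then*

$$\log F_q(\rho_y)\le\log b+2R^2\rho_y\,e^{2y/(s-1)}.$$

*Proof.* Write $\rho=\rho_y$. Let $k_v$ and $\phi_n$ be the Lebesgue densities of $\mathcal N(\sqrt\rho\,v,(1-\rho)\mathbf I_n)$ and $\gamma_n$. The semigroup property and symmetry of the Ornstein–Uhlenbeck operator give $F_q(\rho)=\int(\mathbb Ek_V)^2/\phi_n$.

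We have $\mathbb Ek_W\le b\,\mathbb Ek_G=b\phi_n$. By the Cauchy–Schwarz inequality, $(\mathbb Ek_V)^2\le\mathbb Ek_W\cdot\mathbb E(k_V^2/k_W)$. Therefore

$$F_q(\rho)\le b\,\mathbb E\int\frac{k_V^2}{k_W}=b\,\mathbb E\exp\frac{\rho\|V-W\|_2^2}{1-\rho}.$$

Now use $1/(1-\rho)\le2/(1-\rho^2)=2e^{2y/(s-1)}$. □

*Proof of Proposition 2.1.* We construct vectors $V_0,V_1,V_2$ with a common skeleton. Draw $V_0$ from $\gamma_n$, conditioned on its skeleton being regular and satisfying $\mathbb P(G\in B\mid\mathcal F)\ge e^{-z}$. This event has probability $1-o(1)$. For a regular skeleton, the blocks lie on the probability scale within $[1/(2\log n),1-1/(2\log n)]$. On that interval $\Phi^{-1}$ is $C\log n$-Lipschitz.

**Step I: the long block.** If $K_0=0$, let $V_1=V_0$. Otherwise obtain $V_1$ by independently redrawing the free coordinates of the long block, conditionally on the skeleton and on $A$. Since $x/K_0\le1/\log n$, uniformly over regular skeletons we have

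$$\mathbb P(G\in A\mid\mathcal F)=(1-x/\Lambda_0)^{K_0-1}=e^{-(1+o(1))x}.$$

Fewer than $K_0$ coordinates move, each by at most $CK_0\log n/n$. Thus $\|V_1-V_0\|_2\le Cs^{3/2}\log^4n/n$.

**Step II: the short blocks.** Given the skeleton, write the free coordinates of the short blocks as $\Theta(Z)$, with $Z$ standard Gaussian. On a coordinate of block $b$, the map $\Theta$ acts by

$$t\mapsto\Phi^{-1}\big(a_b+\Lambda_b\Phi(t)/N\big),$$

where $a_b$ is the left endpoint of the block on the probability scale. So $\Theta$ is $C\log^3n/n$-Lipschitz.

Membership in $B$ is an event for $Z$ of probability at least $e^{-z}$. Let $Z'$ be given by Lemma A.2 for this event, independently of the redraw in Step I. The coupling can be chosen measurably in the skeleton [22, Corollary 5.22]. Obtain $V_2$ from $V_1$ by replacing $\Theta(Z)$ with $\Theta(Z')$.

Given the skeleton, $V_2$ has the law of $G$ conditioned on $A\cap B$. Since $z\le s\log n$, we have $\mathbb E\|V_2-V_1\|_2^2\le Cs\log^7n/n^2$. By Markov's inequality, w.h.p.

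$$\|V_2-V_1\|_2\le R_1:=\sqrt s\,\log^4n/n.$$

Condition the whole construction on this last event. The log-densities of $V_0,V_1,V_2$ with respect to $\gamma_n$ are then bounded, respectively, by

$$o(1),\qquad(1+o(1))x+o(1),\qquad(1+o(1))(x+z)+o(1).$$

**Step III: the second moment.** Let $q$ be the density of $V_2$, chosen to vanish outside $A\cap B$. Put $y_2=(1-\epsilon/2)H$. If $K_0=0$, put $R_0=R_1$ and $y_1=y_2$. Otherwise put

$$R_0=Cs^{3/2}\log^4n/n,\qquad y_1=(1-\epsilon/2)(s-1)\log(n/s).$$

In both cases $\|V_2-V_0\|_2\le R_0$. Recalling that $s\le n^{3/5}$ when $K_0>0$, we have

$$R_0^2=o(\sqrt s),\qquad R_0^2e^{2y_1/(s-1)}=o(s),\qquad R_1^2e^{2y_2/(s-1)}=o(s).$$

Apply Lemma B.2 with $W=V_0$ for $y\le y_1$, and with $W=V_1$ for $y_1\le y\le y_2$. For larger $y$ use $F_q\le\|q\|_\infty$. Since $\rho_y\le1\wedge\sqrt{2y/(s-1)}$, we obtain, uniformly in $y$,

$$\log F_q(\rho_y)\le\begin{cases}o(1)(1+\sqrt y),&y\le s-1,\\ o(s),&s-1\le y\le y_1,\\ (1+o(1))x+o(s),&y_1\le y\le y_2,\\ (1+o(1))(x+z)+o(1),&y\ge y_2.\end{cases}$$

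In the second line $s\le2y$. Moreover $y_1/s\to\infty$, $x\le(1-\epsilon/2)y_1$ and $x+z\le(1-\epsilon/2)y_2$. Both hypotheses of Lemma B.1 therefore hold, with $c=\epsilon/3$. □

## Appendix C: Proofs for Section 3

By passing to subsequences, we may assume that $s$ is constant or tends to infinity. Likewise, we may assume that each case distinction below is decided in the same way for all $n$.

*Proof of Lemma 3.5.* Fix an integer $\kappa\ge2$. Put $\nu=(\kappa+1)n$, $C_*=e^2(\kappa+1)$ and

$$\psi_k=s\log(C_*kn/s)+2k\log(C_*n/k).$$

We first show that unions of $k$ parallel slabs cut out at most $e^{\psi_k}$ subsets of any $\nu$ points $p_1,\dots,p_\nu\in\mathbb R^s$.

A nonempty subset of this kind consists of $j\le k$ maximal runs along some direction $u$. Place thresholds $c_1,\dots,c_{2j}$ at the boundaries of the runs. The binary array $(\mathbb 1\{p_i^\top u>c_l\})_{i,l}$ determines the subset, through the parity of its row sums. Its columns are distinct, so permuting the thresholds gives $(2j)!$ different arrays for the same subset.

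These arrays are positivity patterns of a linear space of dimension at most $s+2j$. By Sauer's lemma there are at most $\{2ej\nu/(s+2j)\}^{s+2j}$ of them. Using $(2j)!\ge(2j/e)^{2j}$, the number of subsets is at most

$$1+\sum_{j\le k}\Big(\frac{2ej\nu}s\Big)^s\Big(\frac{e^2\nu}{2j}\Big)^{2j}\le(k+1)\Big(\frac{2ek\nu}s\Big)^s\Big(\frac{e^2\nu}{2k}\Big)^{2k}\le e^{\psi_k}.$$

We now follow [11]. If $S_k(\mathbb Xu)\ge Nw$ for some $u$, then a union of $k$ parallel open slabs has measure at least $w$ and contains no $X_i$. Draw $\kappa n$ further Gaussian points. With probability at least $1/2$, this union contains at least $\kappa nw-1$ of them.

Given the pooled sample, a fixed set of $l$ of its points contains no original point with probability at most $e^{-l/(\kappa+1)}$. Taking $nw=(1+2/\kappa)\psi_k$ gives

$$\mathbb P\Big(\sup_uS_k(\mathbb Xu)\ge Nw\Big)\le2\exp\Big\{\psi_k-\frac{\kappa nw-1}{\kappa+1}\Big\}\le2e\cdot e^{-\psi_k/(\kappa+1)}.$$

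Since $\psi_k\ge k+\log n$, the sum over $k$ tends to zero. Choosing $\kappa$ large proves (3.1).

For (3.2), use $D_{[j]}\le S_j/j$ together with the elementary bounds

$$\sum_{j>k}\frac{\log^2(Cjn/s)}{j^2}\le\frac{C'}k\log^2\frac{ekn}s,\qquad\sum_{j\le N}\log^2\frac{Cn}j\le C'n.\qquad\square$$

If $s\to\infty$, then $\log n=\log s+L/s=o(L)$. So (3.1) gives

$$\sup_uS_k(\mathbb Xu)\le(1+o_P(1))L\quad\text{for each fixed }k,\text{ when }s\to\infty.\tag{C.1}$$

*Proof of Theorem 3.1.* Fix $\epsilon\in(0,1)$.

**Growing $s$.** The upper bound is (C.1). For the lower bound, let $w=(1-\epsilon)L/N$, which tends to zero. Choose $a$ with $2\Phi(a)-1=w$, and set

$$q(g)=(1-w)^{-n}\,\mathbb 1\{\min_i|g_i|>a\}.$$

Let $Z,Z'$ be standard normal variables with correlation $\rho$. A symmetric interval has the largest normal probability when the mean is zero, and $\Phi$ is concave on $[0,\infty)$. Hence $\mathbb P(|Z'|\le a\mid Z)\le w/\sqrt{1-\rho^2}$, and

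$$\mathbb P(|Z|>a,|Z'|>a)\le(1-w)^2+w^2\{(1-\rho^2)^{-1/2}-1\}.$$

For large $n$ it follows that

$$\log F_q(\rho_y)\le2nw^2\big(e^{y/(s-1)}-1\big).$$

The right side is convex in $y$ and vanishes at zero. At $y_1=(1-\epsilon/2)(s-1)\log(n/s)$ it is at most $2L(s/n)^{\epsilon/2}\log(n/s)=o(y_1)$. So $\log F_q(\rho_y)\le o(1)y$ on $[0,y_1]$. For $y\ge y_1$,

$$\log F_q(\rho_y)\le-n\log(1-w)=(1-\epsilon+o(1))L\le(1-\epsilon/3)y.$$

By Lemma B.1, w.h.p. some projection avoids $[-a,a]$, and thus has a spacing of size at least $(1-\epsilon)L$. This is not an outer spacing, because its size would then exceed $N/2$, contradicting (C.1).

**Constant $s$.** Here $L=(1+o(1))s\log n$. We have $\mathbb P(M(G)\ge t)\le Ne^{-tn/N}$. By (A.4), w.h.p. $M(\mathbb Xv)\le(1+\epsilon)s\log n$ for all $v\in\mathcal U$. Also $\max_i\|X_i\|_2\le\log n$ w.h.p. By (A.3), passing from the net to the sphere then changes $M$ by at most $2$.

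For the lower bound take $K_0=0$. Let $B$ be the set on which some short block begins with a spacing of size at least $t=(1-\epsilon)s\log n$. Given a regular skeleton, the blocks do so independently, with probabilities

$$(1-t/\Lambda_b)^{K-1}=n^{-(1-\epsilon)s+o(1)}.$$

Since $m=n^{1-o(1)}$, for large $n$ we get

$$\mathbb P(G\in B\mid\mathcal F)\ge\tfrac12\min\big\{1,\,n^{-(1-\epsilon)(s-1)+\epsilon-o(1)}\big\}\ge e^{-(1-\epsilon)H}.$$

Proposition 2.1 completes the proof. □

Theorem 3.2 requires two more lemmas. The first shows that the net $\mathcal U$ is fine enough for Greenwood's statistic, which (A.3) alone does not. Its increment bound is an argument of Schechtman [20].

**Lemma C.1.** *Let $\Psi(g)=\|D(g)\|_2$. Then*

$$\sup_{\|u-v\|_2\le\delta}|\Psi(\mathbb Xu)-\Psi(\mathbb Xv)|=o_P(\sqrt H).$$

*Proof.* For unit vectors $u,v$, the vectors $\mathbb X(u+v)/2$ and $\mathbb X(u-v)/2$ are independent. Given the first, $\Psi(\mathbb Xu)-\Psi(\mathbb Xv)$ is an odd function of the second, and it is $2N$-Lipschitz by (A.3). By Gaussian concentration, this increment is sub-Gaussian with parameter $N\|u-v\|_2$.

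Dudley's entropy bound [12, Chapter 11] now bounds the expected supremum by

$$CN\int_0^\delta\sqrt{s\log(3/t)}\,dt=O\big(\sqrt H/\log n\big).\qquad\square$$

Put $\tau=\log^2n$. For $g\in\mathbb R^n$ define

$$J=\{j:D_j>\tau\},\qquad P(g)=\sum_{j\in J}D_j,\qquad Q(g)=\Big(T-\sum_{j\in J}D_j^2\Big)_+.$$

**Lemma C.2.** *If $s\le n^{3/5}$, then*

$$\max_{v\in\mathcal U}\Big\{P(\mathbb Xv)+\frac{Q(\mathbb Xv)^2}{8n}\Big\}\le(1+o_P(1))H.$$

*Proof.* Fix $\epsilon\in(0,1)$ and $c\ge0$. Let $\lambda=c\sqrt{H/n}$, so that $\lambda\tau^2\to0$. Represent $D(G)$ by (A.1), and let $\xi(t)=t^2-4t+2$. Then $\mathbb E\xi(E_1)=0$, $\mathbb E\xi(E_1)^2=4$, and

$$\sum_j\xi(E_j)=\bar E^2\,T+2N(\bar E-1)^2.$$

Define $\chi_\lambda(t)=\lambda\xi(t)$ for $t\le\tau$, and $\chi_\lambda(t)=(1-\epsilon)t$ for $t>\tau$.

Suppose that $1\le\bar E\le2$ and $Q>0$. Since $\xi(E_j)\le E_j^2$ for $j\in J$, the identity above gives $Q\le\sum_{j\notin J}\xi(E_j)$. For $j\notin J$ we have $E_j\le2\tau$, so $\lambda\xi(E_j)\le\chi_\lambda(E_j)$ for large $n$. For $j\in J$ we have $(1-\epsilon)D_j\le\chi_\lambda(E_j)$. Hence

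$$(1-\epsilon)P+\lambda Q\le\sum_j\chi_\lambda(E_j).$$

If $Q=0$, the same bound holds with $\chi_0$ on the right.

Since $\mathbb E[\xi(E_1)\mathbb 1\{E_1\le\tau\}]\le0$, a Taylor expansion gives

$$\mathbb Ee^{\chi_\lambda(E_1)}\le1+(2+o(1))\lambda^2+e^{-\epsilon\tau}/\epsilon.$$

The event $\{1\le\bar E\le2\}$ is independent of $(P,Q)$, and its probability tends to $1/2$. As $Ne^{-\epsilon\tau}\to0$, we conclude that

$$\mathbb E\exp\{(1-\epsilon)P(G)+\lambda Q(G)\}\le C\exp\{(2+o(1))c^2H\}.$$

Apply Markov's inequality and (A.4), and let $\epsilon$ decrease to zero. For each fixed $c\ge0$ this yields

$$\max_{v\in\mathcal U}\Big\{\frac{P(\mathbb Xv)}H+c\,\frac{Q(\mathbb Xv)}{\sqrt{nH}}-2c^2\Big\}\le1+o_P(1).$$

Taking $c=1$ shows that w.h.p. $Q\le4\sqrt{nH}$ on the net. For $t\in[0,4]$ we have $\max_{c\in[0,1]}(ct-2c^2)=t^2/8$. Letting $c$ range over an arbitrarily fine finite grid in $[0,1]$ proves the lemma. □

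*Proof of Theorem 3.2.* Write $r=r_1\vee r_2$.

**The case $s>n^{3/5}$.** Here $n=o(L^2)$ and $r=(1+o(1))L^2$. The lower bound follows from $T\ge M^2-2N$ and Theorem 3.1. For fixed $k$, (3.2) gives, w.h.p. and uniformly in $u$,

$$T(\mathbb Xu)\le S_k(\mathbb Xu)^2+C\{L^2\log^2(ek)/k+n\}.$$

Apply (C.1) and then let $k\to\infty$.

**Upper bound for $s\le n^{3/5}$.** We first work on the net. If $s$ is constant, Lemma C.2 gives $T\le Q+P^2\le(1+o_P(1))r_1$ there.

Suppose $s\to\infty$, and fix $k$. Let $a$ be the sum of the $k$ largest spacings indexed by $J$, or of all of them if $|J|\le k$. Every other spacing indexed by $J$ is at most $P/k$, so

$$T\le a^2+P^2/k+Q.$$

We have $a\le P$, and $a\le(1+o_P(1))L$ by (C.1). Also $H\le5L/2$. Lemma C.2 therefore gives

$$\max_{v\in\mathcal U}T(\mathbb Xv)\le\max_{0\le t\le L}\varphi(t)+\frac{CL^2}k+o_P(r),\qquad\varphi(t)=t^2+\sqrt{8n(s\log n-t)}.$$

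Note that $\varphi(0)=(1+o(1))r_1$ and $\varphi(L)=r_2$. We claim that the maximum of $\varphi$ is at most $(1+o(1))r$.

If $s<n^{1/3}/\log^2n$, the claim holds because $L^2=o(r_1)$. Otherwise $L\le(1+o(1))t_0$, where $t_0=\frac23s\log n$. The derivative $\varphi'(t)$ has the sign of

$$t\sqrt{s\log n-t}-\sqrt{n/2},$$

which is increasing on $[0,t_0]$. So the maximum of $\varphi$ on $[0,L\wedge t_0]$ is at an endpoint. On $[L\wedge t_0,L]$ we have $\varphi=(1+o(1))\varphi(L)$. This proves the claim.

Letting $k\to\infty$, we get $T\le(1+o_P(1))r$ on the net. Since $T=\Psi^2-2N$, Lemma C.1 shows that passing to the sphere adds at most

$$o_P\big(\sqrt{H(N+r)}+H\big)=o_P(r).$$

Here we used $H\le\sqrt{nH}\le r$.

**Lower bound for $s\le n^{3/5}$.** Take $K_0=sK$. Let $T'$ be $T$ minus the sum of the squared spacings in the long block. By (A.2), $\mathbb ET'(G)=O(K_0)=o(r_1)$ and $\operatorname{Var}T'(G)\le24N$. Hence $\mathbb E[T'(G)\mid\mathcal F]=o_P(r_1)$. Furthermore,

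$$T'(G)-\mathbb E[T'(G)\mid\mathcal F]=\sum_{b=1}^m\Lambda_b^2\big(\|\omega_b\|_2^2-\mathbb E\|\omega_b\|_2^2\big).$$

Given a regular skeleton, the summands are independent, centered and bounded by $2K^2$. By (A.2), their total variance is $(4+o(1))n$.

Fix $\epsilon\in(0,1)$, and let $z\to\infty$ with $z\le H$. Set

$$B=\big\{g:T'(g)\ge(1-\epsilon)\sqrt{8nz}-\epsilon r_1\big\}.$$

Since $K^2\sqrt{H/n}\to0$, Lemma A.3 gives $\mathbb P(G\in B\mid\mathcal F)\ge e^{-z}$ w.h.p. On $A$ we have $T\ge x^2+T'$. Thus, whenever $(x,z)$ satisfies the constraints of Proposition 2.1, w.h.p.

$$\sup_uT(\mathbb Xu)\ge x^2+(1-\epsilon)\sqrt{8nz}-\epsilon r_1.$$

As $\epsilon$ decreases to zero, the choice $x=0$, $z=(1-\epsilon)H$ gives the lower bound $r_1-o_P(r)$. This suffices for constant $s$, since then $r_2=o(r_1)$. If $s\to\infty$, the choice

$$x=(1-\epsilon)(s-1)\log(n/s),\qquad z=(1-\epsilon)(s-1)\log s$$

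gives the lower bound $r_2-o_P(r)$ as well. □

## References

[1] D. Bartl and S. Mendelson. Empirical approximation of the Gaussian distribution in $\mathbb R^d$. arXiv:2309.02013, 2023.

[2] P. J. Bickel, G. Kur, and B. Nadler. Projection pursuit in high dimensions. *Proceedings of the National Academy of Sciences*, 115, 2018.

[3] B. Derrida. A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres*, 46, 1985.

[4] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12, 1984.

[5] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. In *FOCS*, 2018.

[6] M. Greenwood. The statistical study of infectious diseases. *Journal of the Royal Statistical Society*, 109, 1946.

[7] D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

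[8] B. Huang, M. Sellke, and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416, 2026.

[9] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358, 2011.

[10] S. S. Kim and K. Ramanan. A conditional limit theorem for high-dimensional $\ell^p$ spheres. *Journal of Applied Probability*, 55, 2018. Numbering as in arXiv:1509.05442.

[11] J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for $\epsilon$-nets. *Discrete & Computational Geometry*, 7, 1992.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] A. Mietzner, M. Opper, and W. Kinzel. Maximal stability in unsupervised learning. *Journal of Physics A*, 28, 1995.

[14] A. Montanari, Y. Zhong, and K. Zhou. Tractability from overparametrization: the example of the negative perceptron. *Probability Theory and Related Fields*, 188, 2024.

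[15] A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.

[16] A. V. Nagaev. Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I. *Theory of Probability and Its Applications*, 14, 1969.

[17] M. Neykov. Isotonic regression meets LASSO. *Electronic Journal of Statistics*, 13:710–746, 2019.

[18] R. Pyke. Spacings. *Journal of the Royal Statistical Society, Series B*, 27, 1965.

[19] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, 62, 2009.

[20] G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Advances in Mathematics*, 200, 2006.

[21] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

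[22] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[23] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probability Theory and Related Fields*, 109, 1997.
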